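# A short proof for the *p*-facility location problem on the line with unimodal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsu, Lowe and Tamir showed that the $p$-facility location problem on $n$ points of a line can be solved in $O(pn^2)$ time if no customer's service cost decreases as the server moves away from that customer in either direction. We give a self-contained proof that needs neither a concavity inequality nor matrix searching. It consists of one merge per customer, a telescoping sum and the ordinary shortest path recursion. A separate exchange argument lowers the bound to $O(n^2)$ for every $p$, under the same assumption.

*Keywords:* Facility location; Dynamic programming; Unimodal costs

## 1. Introduction

In the $p$-facility location problem on the line, at most $p$ of $n$ given points are chosen as facilities, so as to minimize the cost of opening them and of serving a customer at every point. Service costs are unimodal if, on either side of a customer, a more distant site is never cheaper than a nearer one. For such costs Hsu, Lowe and Tamir [12] obtained an $O(pn^2)$ algorithm. Their recursion has $O(n^2)$ coefficients, each evaluated in $O(n)$ time. To avoid evaluating most of them, they prove a concavity (Monge) inequality by cases and then apply the matrix searching algorithm of Aggarwal et al. [1]. We show that all the coefficients can be tabulated together in $O(n^2)$ time, by writing the service cost as the total weight of the intervals that contain no facility. This representation is classical, and its sources are given in Section 2. With the table in hand, direct evaluation of the recursion proves the theorem. The whole proof is in Section 3 and relies on no cited result. Section 4, which the main theorem does not need, extends to all unimodal costs the $O(n^2)$ bound proved in [12] for two special cases.

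## 2. The model

Number the points $1,\dots,n$ from left to right. Each point is both a customer and a potential site. Opening site $j$ costs $f_j$, and serving customer $i$ from site $j$ costs $c_{ij}$. All costs are nonnegative and may be infinite. Given $p$, which we may take to satisfy $1\le p\le n$, the problem is to minimize

$$Z(S)=\sum_{j\in S}f_j+\sum_{i=1}^n\min_{j\in S}c_{ij}$$

over the nonempty sets $S$ of at most $p$ sites. As in [12], the service costs are assumed to be unimodal:

$$c_{i1}\ge\dots\ge c_{i,i-1}\ge c_{ii}\le c_{i,i+1}\le\dots\le c_{in},\qquad i=1,\dots,n. \tag{1}$$

Reading a cost, accessing an array, adding, subtracting and comparing each take constant time.

We may suppose that all costs are finite. Otherwise, replace each infinite cost by a number $M$ larger than the sum of the finite ones. This preserves (1). A finite value $Z(S)$ is unchanged and is less than $M$, while an infinite one becomes at least $M$.

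Several related models have been studied. Hassin and Tamir [11] solve in $O(n^2)$ time the case in which costs are monotone in distance. Unimodal cost matrices also appear, under the name quasiconvex, in the literature on standardization problems [4]. Without fixed costs, the model is that of the Chamberlin–Courant voting rule for single-peaked preferences. For this rule Betzler et al. [5] give an algorithm that is cubic in our setting, and Sornat et al. [16] give one that takes $O(n^2\log n)$ time. The latter combines a Monge inequality, a fast algorithm for paths with a prescribed number of edges, and a data structure for the coefficients. Chen and Xu [7] treat piecewise-linear unimodal costs, also through Monge path algorithms.

The representation we use comes from sorting each customer's costs and taking successive differences. It goes back to Hammer [10] and Beresnev [3]; see also [2]. It likewise underlies Tamir's transformation of location problems into covering problems (see [14]). For unimodal costs the sets that arise are intervals, as noted in [12, Remark 2] and as used by Peters [15] to obtain a totally unimodular program. Dynamic programs for hitting intervals with a limited number of points are also known [6, 9].

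In [12] the covering approach is set aside, because it produces $O(n^2)$ constraints and the available covering algorithms give worse bounds. Our observation is that this number of constraints does no harm. Merging generates each one in constant time, and one pass over a table then yields every coefficient of the recursion.

The closest earlier method for the coefficients that we know of is that of Sornat et al. [16, Lemma 6 and Claim 7]. They split each coefficient according to which of two sites serves a customer, track a threshold for every customer and site, and form suffix sums. With bucketing in place of sorting, their method would also give a table in quadratic time, so our claim is to a simpler argument rather than to an unexpected bound. Lemma 1 below needs no splitting, no thresholds and no case analysis of ties.

## 3. The algorithm

An *interval* is a nonempty set of consecutive sites. Suppose for the moment that we have a constant $Z_0$ and a weight $w(I)$ for each interval $I$, such that for every nonempty set $S$ of sites

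$$\sum_{i=1}^n\min_{j\in S}c_{ij}=Z_0+\sum_{I:\ I\cap S=\emptyset}w(I). \tag{2}$$

For $0\le j\le k\le n+1$, let $I(j,k)$ be the set of sites strictly between $j$ and $k$, and let $C(j,k)$ be the total weight of the intervals contained in it. Thus $C(j,k)=0$ for $k\le j+1$. For $k\ge j+2$, a proper subinterval of $I(j,k)$ omits its first site, its last site, or both. Hence

$$C(j,k)=w(I(j,k))+C(j+1,k)+C(j,k-1)-C(j+1,k-1). \tag{3}$$

Let $S=\{x_1<\dots<x_r\}$, and put $x_0=0$ and $x_{r+1}=n+1$. An interval misses $S$ exactly when it lies in one of the disjoint gaps $I(x_t,x_{t+1})$, $0\le t\le r$. By (2),

$$Z(S)=Z_0+C(0,x_1)+\sum_{t=1}^r\bigl(f_{x_t}+C(x_t,x_{t+1})\bigr). \tag{4}$$

Let $V(j,q)$ be the minimum of the last sum in (4), over the sets that have first site $j$ and at most $q$ sites. Put $V(n+1,q)=0$. Then $V(j,1)=f_j+C(j,n+1)$, and minimizing over $k=x_2$ gives, for $q\ge2$,

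$$V(j,q)=f_j+\min_{j<k\le n+1}\{C(j,k)+V(k,q-1)\}. \tag{5}$$

The optimal value of the location problem is

$$Z_0+\min_{1\le j\le n}\{C(0,j)+V(j,p)\}, \tag{6}$$

and an optimal set is recovered by following the minimizing indices.

Evaluating (3) in order of increasing $k-j$ takes $O(n^2)$ time. Evaluating (5) and (6) as written takes $O(pn^2)$ time. It remains to supply the weights, and this is the only use of unimodality.

**Lemma 1.** *Under (1), a constant $Z_0$ and nonnegative weights satisfying (2) can be computed in $O(n^2)$ time.*

**Proof.** Let $Z_0=\sum_i c_{ii}$. Keep the weights in an array indexed by the endpoints of the intervals, initially zero, and process each customer $i$ as follows.

By (1), the lists of sites $i-1,\dots,1$ and $i+1,\dots,n$ are both sorted by the cost of serving $i$. Merge them, keeping the order within each list, and put $i$ in front. This gives an ordering $s_1,\dots,s_n$ of the sites, with costs $d_1\le\dots\le d_n$. Each prefix $I_t=\{s_1,\dots,s_t\}$ is an interval, since each new site extends the preceding prefix by one step to the left or right. For $t=1,\dots,n-1$, add $d_{t+1}-d_t\ge0$ to $w(I_t)$. All this takes $O(n)$ time per customer.

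Given a nonempty set $S$, let $s_h$ be its first member in this ordering. Then $I_t$ misses $S$ exactly when $t<h$. The weight that customer $i$ has placed on intervals missing $S$ is therefore

$$\sum_{t<h}(d_{t+1}-d_t)=d_h-d_1=\min_{j\in S}c_{ij}-c_{ii}.$$

Summing over $i$ gives (2). □

We have proved the main result of [12].

**Theorem 1.** *The $p$-facility location problem on the line, with nonnegative fixed costs and nonnegative service costs satisfying (1), can be solved in $O(pn^2)$ time.*

**Remarks**

1. If the number of facilities is unrestricted, omit the second argument of $V$ and evaluate (5) for $j=n,\dots,1$. This gives the $O(n^2)$ bound of [12, Remark 3]. If exactly $p$ facilities are required, restrict (5) to $k\le n$ and read an empty minimum as $\infty$. The time remains $O(pn^2)$.

2. Every interval generated by customer $i$ contains $i$. For $1\le j<k\le n$, such an interval lies in $I(j,k)$ exactly when $j<i<k$ and it misses $\{j,k\}$. The proof of Lemma 1 thus gives
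$$C(j,k)=\sum_{j<i<k}\bigl(\min\{c_{ij},c_{ik}\}-c_{ii}\bigr).$$
Under the normalization $c_{ii}=0$, these are the coefficients of [12]. By (3), their concavity expresses the fact that the weights are nonnegative.

3. The tables occupy $O(n^2)$ space, the same order as the cost matrix. When the costs are given by a formula and $p$ is small, the method of [12] needs less memory.

## 4. Special cases

Two subclasses of (1) are solved in $O(n^2)$ time in [12], each by its own preprocessing. One is the one-sided model, in which a customer's cost equals a fixed penalty at all sites on one side. The other is the model of [11], in which costs are monotone in distance. We cover both by showing that (1) alone gives this bound.

Only the evaluation of (5) has to be accelerated. For this we use the device of Knuth [13] and Yao [17], which confines each minimizer between two that are already known. For $1\le j\le n$ and $2\le q\le p$, let $K(j,q)$ be the smallest minimizing index in (5), and let $K(j,1)=n+1$. The next lemma is proved by the standard uncrossing of two paths; compare [8, Lemma 4.3].

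**Lemma 2.** *With the weights of Lemma 1, if $1\le j\le j'\le n$ and $1\le q'\le q\le p$, then $K(j,q)\le K(j',q')$.*

**Proof.** Write a nonempty set of at most $p$ sites as a vector $x=(x_1,\dots,x_{p+1})$, listing its sites in increasing order and padding with copies of $n+1$. Put $f_{n+1}=0$ and

$$G(x)=\sum_{t=1}^p\bigl(f_{x_t}+C(x_t,x_{t+1})\bigr).$$

Call $x$ *feasible for* $(j,q)$ if $x_1=j$ and $x_{q+1}=n+1$. Then $V(j,q)$ is the minimum of $G$ over these vectors, and $K(j,q)$ is the least second coordinate of an optimal one.

Let $x$ be optimal for $(j,q)$, and let $y$ be optimal for $(j',q')$ with $y_2=K(j',q')$. Define $\ell_t=\min\{x_t,y_t\}$ and $u_t=\max\{x_t,y_t\}$. Like $x$ and $y$, the vectors $\ell$ and $u$ increase strictly until they reach $n+1$, and then stay there. Since $j\le j'$ and $q'\le q$, the vector $\ell$ is feasible for $(j,q)$ and $u$ is feasible for $(j',q')$.

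For each $t$ we have $f_{\ell_t}+f_{u_t}=f_{x_t}+f_{y_t}$ and

$$C(\ell_t,\ell_{t+1})+C(u_t,u_{t+1})\le C(x_t,x_{t+1})+C(y_t,y_{t+1}). \tag{7}$$

To check (7), consider an interval $\{a,\dots,b\}$. The first term on the left counts it when at least one of $x_t,y_t$ is below $a$ and both of $x_{t+1},y_{t+1}$ are above $b$. The second counts it when both of $x_t,y_t$ are below $a$ and at least one of $x_{t+1},y_{t+1}$ is above $b$. Either condition implies that the right side counts the interval, and the two together imply that it does so twice. Since the weights are nonnegative, (7) follows.

Summing over $t$ gives $G(\ell)+G(u)\le G(x)+G(y)$. As $G(u)\ge G(y)$, we get $G(\ell)\le G(x)$, so $\ell$ is optimal for $(j,q)$. Therefore $K(j,q)\le\ell_2\le y_2=K(j',q')$. □

Now evaluate (5) for $q=2,\dots,p$, and for each $q$ in the order $j=1,\dots,n$. For $j=1$ examine every $k$, which takes $O(pn)$ time over all $q$. For $j\ge2$, Lemma 2 shows that $V(j,q)$ and $K(j,q)$ are found by examining only those $k>j$ with

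$$K(j-1,q)\le k\le K(j,q-1).$$

The number of indices examined in this way is at most

$$\sum_{q=2}^p\sum_{j=2}^n\bigl(K(j,q-1)-K(j-1,q)+1\bigr).$$

Along each diagonal on which $j+q$ is constant, the differences telescope to at most $n$. There are fewer than $n+p$ diagonals, so the sum is at most $(n+p)n+pn=O(n^2)$. Lemma 1 and the evaluation of (3) and (6) also take $O(n^2)$ time, which proves the following.

**Theorem 2.** *Under the assumptions of Theorem 1, the $p$-facility location problem can be solved in $O(n^2)$ time for every $p$. In particular, this bound holds for the one-sided unimodal model and for service costs that are nondecreasing in distance.*
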